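# Phase-modulated extremum seeking laws for a unicycle with a constant turning rate and a moving target: the optimal tracking radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how closely a unicycle with a fixed angular velocity $\Omega$ and an unconstrained forward velocity can follow an unknown target of speed at most $\nu$ when only the squared distance is measured. The infimum of the worst-case asymptotic errors is $\nu/\Omega$. No input does better, and a memoryless periodic law that does not depend on $\nu$ comes within any factor $1+\varepsilon$ of this value, globally and at any prescribed exponential rate. We also find the trade-off between overshoot and tracking radius. The tracking result extends, in terms of level sets, to time-varying convex costs with power growth and known minimal value. A bounded law gives a semi-global version for smooth convex costs of fixed shape with quadratic growth and unknown minimal value.

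## 1 Introduction

An extremum seeking controller steers a system towards the minimizer of a cost of which only the current value is available. Such controllers are usually analyzed by averaging [2] or by Lie bracket approximations [3, 5]. A standard application is source seeking by a unicycle which turns at a constant rate $\Omega$ and adjusts its forward velocity [3, 4].

Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer [1] studied this model for the cost $\kappa\|x-\gamma(t)\|^2$, where the target $\gamma$ has bounded speed. For a family of control functions, they proved practical uniform asymptotic stability of the level sets of the cost, with initial states in a bounded set. Their dither frequency is a fixed multiple of $\Omega$ and must be large, so the vehicle has to turn fast. They report that the low admissible frequencies limited their experiments, and they leave general costs open.

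Later papers established properties similar to input-to-state stability for high-frequency schemes [8, 9], with the unicycle as an example in [8]. Time-varying gains give exact tracking when the argument of the cost is actuated directly [10], and that paper also contains an unbiased source seeker for the unicycle. For a static source, convergence rates were improved for quadratic costs in [11] and for quartic costs in [12]. Recently, semi-global practical tracking of slowly moving sources was obtained for general fields, with controlled steering and an offset sensor [13]. To our knowledge, the best tracking accuracy possible at a given turning rate has not been determined.

The first contribution of this paper is a global exponential estimate for the cost of [1], valid for every fixed $\Omega>0$, together with matching lower bounds. In particular, the level $\lambda$ can be reached and maintained, uniformly over all targets of speed at most $\nu$, if and only if $\lambda>\kappa\nu^2/\Omega^2$.

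The second contribution is an extension to time-varying convex costs with power growth and known minimal value, under bounded measurement errors. For centrally symmetric costs the optimal radius is again $\nu/\Omega$, whatever their conditioning. The third is a bounded, semi-global law for smooth convex costs of fixed shape with quadratic growth and unknown minimal value.

Our laws use the control functions of Scheinker and Krstić [6] and of Suttner and Dashkovskiy [7], both of which appear in [1]. The idea of locking the cost to a decreasing reference by a periodic switching function comes from sliding mode extremum seeking [14, 15]. What we add is a periodic modulation of the dither phase and an analysis of the resulting motion that uses no averaging.

Section 2 states the problem and recalls the result of [1]. Section 3 presents the controls, the tracking estimates and the lower bounds. Section 4 contains examples. The tracking estimates are proved in the appendices.

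## 2 Problem Statement and Preliminaries

### 2.1 Problem statement

We study the system
$$\dot x_1=u\cos(\Omega t),\qquad \dot x_2=u\sin(\Omega t),\tag{1}$$
with input $u\in\mathbb R$ and a given $\Omega>0$. A *$\nu$-target* is a curve $\gamma:\mathbb R^+\to\mathbb R^2$ with Lipschitz constant at most $\nu$. The tracking error is $\xi=x-\gamma$, and the controller receives
$$y(t)=J(t,\xi(t))+\zeta(t),\qquad |\zeta(t)|\le\delta,\tag{2}$$
where $\zeta$ is measurable and $J(t,\cdot)$ has its minimum at the origin. The basic case is
$$J(t,\xi)=\kappa\|\xi\|^2,\qquad\kappa>0.\tag{3}$$

**Problem 1.** *Find the infimum of the asymptotic tracking errors that can be guaranteed for all $\nu$-targets, and construct controls $u=u(t,y)$ which approach it.*

### 2.2 Notations

We write $\mathbb R^+=[0,\infty)$ and $\xi^0=\xi(t_0)$, and $\nabla$ is the gradient with respect to $\xi$. The level sets of the cost are $\mathcal L_{\lambda,t}=\{x:J(t,x-\gamma(t))\le\lambda\}$. Put
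$$e_\parallel(t)=(\cos\Omega t,\sin\Omega t)^T,\qquad e_\perp(t)=(-\sin\Omega t,\cos\Omega t)^T,\qquad \xi=p\,e_\parallel+q\,e_\perp .$$
In these coordinates, (1) becomes
$$\dot p=\Omega q+u-\dot\gamma\cdot e_\parallel,\qquad \dot q=-\Omega p-\dot\gamma\cdot e_\perp.\tag{4}$$
Solutions are understood in the sense of Carathéodory, and relations involving derivatives hold almost everywhere.

### 2.3 Preliminaries

The controls of [1] are constant multiples of
$$F_1(y)\cos(\omega t)+F_2(y)\sin(\omega t),\qquad F_1'F_2-F_1F_2'=1,\tag{5}$$
where $\omega/\Omega>1$ is a fixed integer. Theorem 3 of [1] concerns the cost (3), exact measurements and continuously differentiable $\nu$-targets. Under regularity assumptions on $F_1,F_2$ and a lower bound on the gain, it states that $\mathcal L_{\lambda,t}$ is practically uniformly asymptotically stable for initial states in a bounded neighborhood. Here "practically" means that each prescribed tolerance is met once $\omega$, and hence $\Omega$, is large enough. Our proofs do not use this theorem.

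## 3 Main results

### 3.1 Phase-modulated extremum seeking controls

We replace the phase $\omega t$ in (5) by
$$\theta(t)=\omega t-\Theta\chi(t),\tag{6}$$
where $\chi$ is a smooth periodic function with values in $[0,1]$. It equals $1$ most of the time and $0$ during a short part of each period. The controls are
$$u=K|y|^{1/m}\sin\big(k\ln|y|+\theta(t)\big),\qquad u=0\ \text{ for } y=0,\tag{7}$$
and
$$u=K\sin\big(ky+\theta(t)\big).\tag{8}$$
For $\Theta=0$, both (8) and (7) with $m=2$ have the form (5). Explicit parameters are given in the appendices, and they make the controls periodic in $t$. Under the assumptions below the closed loop has at most linear growth, so its solutions exist for all $t\ge t_0$. The estimates apply to every solution.

The design works as follows. For large $K$, the vehicle is held near a zero of the sine, that is, near a level curve of the cost. Successive zeros hold it alternately in front of and behind the best point on its heading line. By (4), this offset moves the line sideways.

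While $\chi=0$, the prescribed level is lowered. If the heading line has drifted too far to meet that level, the vehicle slips to the next zero and changes sides. When $\chi$ returns to $1$, the offset is restored on the selected side. Thus the vehicle spends almost all the time at a large offset, yet reacts to small lateral errors.

### 3.2 Stability conditions

**Theorem 1.** *Let $J$ be given by (3), let $\Omega>0$, and let $C>1$, $\beta>0$, $g>0$ satisfy*
$$\beta+\frac Cg<\Omega\sqrt{C^2-1}.\tag{9}$$
*Then there are a control (7) with $m=2$ and a constant $C_1$ such that, for all $\nu,\delta\ge0$, all $\nu$-targets, all $\xi^0\in\mathbb R^2$ and all $t\ge t_0\ge0$,*
$$\|\xi(t)\|\le\max\Big\{Ce^{-\beta(t-t_0)}\|\xi^0\|,\ g\nu,\ C_1\sqrt\delta\Big\}.\tag{10}$$

For any $g>1/\Omega$ and any $\beta>0$, condition (9) holds when $C$ is large.

**Remark 1.** For fixed $g$ and $\beta$, condition (9) allows $C\to1$ as $\Omega\to\infty$. Taking $\kappa g^2\nu^2\le\lambda$ and $\delta=0$, we recover the conclusion of [1, Theorem 3] for the controls (7), now for all initial states. Also, $t_0$ in (10) is arbitrary. Hence, for $\delta=0$, the error tends to zero whenever $\dot\gamma(t)\to0$.

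The next result treats costs whose shape is unknown and may change in time.

**Theorem 2.** *Let $m\ge1$, $0<\kappa_1\le\kappa_2$, $\kappa_3\ge0$. Assume that:*

*(B1) $J(t,\cdot)$ is convex, and $J$ is continuously differentiable for $\xi\ne0$;*

*(B2) $\kappa_1\|\xi\|^m\le J(t,\xi)\le\kappa_2\|\xi\|^m$;*

*(B3) $|\partial_tJ(t,\xi)|\le\kappa_3J(t,\xi)$.*

*Then, for any $\Omega,\beta,\varepsilon>0$, there are a control (7) and a constant $C$, depending only on $\Omega,\beta,\varepsilon,m,\kappa_1,\kappa_2,\kappa_3$, such that, for all $\nu,\delta\ge0$, all $\nu$-targets, all $\xi^0$ and all $t\ge t_0\ge0$,*
$$J(t,\xi(t))\le\max\Big\{Ce^{-m\beta(t-t_0)}J(t_0,\xi^0),\ \max_{\|\xi'\|\le(1+\varepsilon)\nu/\Omega}J(t,\xi'),\ C\delta\Big\}.\tag{11}$$
*If $A\ge1$ satisfies $J(t,-\xi)\le J(t,A\xi)$ for all $t,\xi$, then also*
$$\|\xi(t)\|\le\max\Big\{Ce^{-\beta(t-t_0)}\|\xi^0\|,\ (1+\varepsilon)\frac{A\nu}{\Omega},\ C\delta^{1/m}\Big\}.\tag{12}$$

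One can always take $A=(\kappa_2/\kappa_1)^{1/m}$, and $A=1$ if $J(t,\cdot)$ is even. The control (7) needs the minimal value of the cost, up to the error $\delta$. The control (8) does not.

**Theorem 3.** *Let $J=J(\xi)$ be convex, with $J(0)=0$, $J(\xi)\ge\kappa_1\|\xi\|^2$ for some $\kappa_1>0$, and a gradient with Lipschitz constant $2\kappa_2$. Let $y=J^*+J(\xi)$ with an unknown constant $J^*\in\mathbb R$. Then, for any $\Omega>0$, $\nu\ge0$ and $\rho>\lambda>\kappa_2\nu^2/\Omega^2$, there are a control (8) and a time $\bar t$, depending only on $\Omega,\nu,\rho,\lambda,\kappa_1,\kappa_2$, with the following property. For every $\nu$-target and every $x(t_0)\in\mathcal L_{\rho,t_0}$,*
$$x(t)\in\mathcal L_{\rho+\lambda,t}\ \text{ for } t\ge t_0,\qquad x(t)\in\mathcal L_{\lambda,t}\ \text{ for } t\ge t_0+\bar t.$$

All three theorems follow from one estimate, which is proved in Appendix A and applied in Appendix B.

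### 3.3 Optimality

The following bounds do not depend on the cost or on what is measured.

**Theorem 4.** *Consider system (1) with locally integrable inputs.*

*(i) For every $\nu>0$ there is a $\nu$-target such that $\limsup_{t\to\infty}\|\xi(t)\|\ge\nu/\Omega$ for every input and every initial state.*

*(ii) Let $C>1$ and $\beta,g>0$. Suppose that, for every $\nu\ge0$, every $\nu$-target and every $\xi^0$, some input achieves (10) with $\delta=0$. Then $\max\{\beta,C/g\}\le\Omega\sqrt{C^2-1}$.*

*(iii) Let $\nu>0$, and fix $x(t_0)$, $\gamma(t_0)$ and $t'\ge t_0$. If a causal controller ensures $\|\xi(t)\|\le R$ for all $t\ge t'$ and all $\nu$-targets, then $R>\nu/\Omega$. If it also ensures $|u(t)|\le U$ for $t\ge t'$, then*
$$U+\Omega R\ge\frac{\nu^2}{4\sqrt{\Omega^2R^2-\nu^2}}.$$

*Proof.* Let $\sigma=\pm1$, and let the target move on a circle with $\dot\gamma=-\sigma\nu e_\perp$ for $t\ge t'$. Suppose that $\|\xi(t)\|\le R$ for $t\ge t'$. By (4),
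$$\sigma\dot q=\nu-\sigma\Omega p\ge\nu-\Omega\sqrt{R^2-q^2}.$$
It follows that
$$R\ge\nu/\Omega,\qquad \sigma q(t)\le q_R:=\sqrt{R^2-\nu^2/\Omega^2}\quad\text{for all }t\ge t'.\tag{13}$$
Indeed, if either inequality failed, $\sigma\dot q$ would stay above a positive constant from some time on, and $q$ would be unbounded. This proves (i).

For (ii), take $\xi^0=e_\perp(t_0)$. With $\nu=C/g$, $\sigma=1$, $t'=t_0$ and $R=C$, (13) gives $C/g\le\Omega\sqrt{C^2-1}$. With $\nu=0$, the function $Q=e^{\beta(t-t_0)}q$ satisfies
$$Q(t_0)=1,\qquad |Q|\le C,\qquad \dot Q\ge\beta Q-\Omega\sqrt{C^2-Q^2}.$$
If $\beta>\Omega\sqrt{C^2-1}$, then $Q$ grows without bound, a contradiction.

For (iii), keep the target at rest until $t'$. By causality, the two continuations $\sigma=\pm1$ start from the same state, so $|q(t')|\le q_R$. Choose $\sigma$ with $\sigma p(t')\le0$. Then $\sigma q$ increases strictly just after $t'$, and (13) forces $q_R>0$. If $|u|\le U$, then $|\dot p|\le U':=U+\Omega R$, so $\sigma\dot q\ge\nu-\Omega U'(t-t')$. Hence $\sigma q$ increases by at least $\nu^2/(2\Omega U')$, and this amount cannot exceed $2q_R$. $\blacksquare$

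Theorem 1 with $g=\sqrt{\lambda/\kappa}/\nu$ and Theorem 4(iii) solve Problem 1 for the cost (3).

**Corollary 1.** *Let $J$ be given by (3), $\delta=0$ and $\nu>0$. There is a feedback $u(t,y)$ under which, for all $\nu$-targets, every solution enters $\mathcal L_{\lambda,t}$ and stays there after a time depending only on $\|\xi^0\|$, if and only if $\lambda>\kappa\nu^2/\Omega^2$.*

**Remark 2.** For the cost (3), an overshoot $C$ and a gain $g$ are achievable with some $\beta>0$ if
$$\frac1{C^2}+\frac1{\Omega^2g^2}<1,$$
and they are not achievable if the left-hand side exceeds $1$. Similarly, the supremum of the rates compatible with an overshoot $C$ is $\Omega\sqrt{C^2-1}$. By Theorem 4(iii), large inputs cannot be avoided near the optimal radius.

## 4 Examples

The examples in this section are analytical.

### 4.1 Comparison with the averaged gradient law

For the cost (3), a fixed $\Omega$ and a fast unmodulated dither, the standard Lie bracket system (see [3]) is (4) with $u=-r\Omega p$, where $r>0$ is set by the gain. Its characteristic polynomial is $X^2+r\Omega X+\Omega^2$, so its decay rate is at most $\Omega$.

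For $\dot\gamma=-\nu e_\perp$, its solutions tend to $(p,q)=(\nu/\Omega,\,r\nu/\Omega)$. For $\dot\gamma=(\nu,0)^T$, taking the time average of $\dot\xi_1=-r\Omega p\cos\Omega t-\nu$ gives $\limsup|p|\ge\pi\nu/(2r\Omega)$. The worst-case error of this averaged system is therefore at least
$$\frac\nu\Omega\max\Big\{\sqrt{1+r^2},\ \frac{\pi}{2r}\Big\}\ge\sqrt2\,\frac\nu\Omega$$
for every $r$. In contrast, (9) holds for $g=1.1/\Omega$ and $\beta=2\Omega$, at the price of the overshoot $C=23$.

### 4.2 Non-radial costs

Let $J=\xi^TS(t)\xi$, where the symmetric matrix $S$ is of class $C^1$ and uniformly positive definite, and $S$, $\dot S$ are bounded. Theorem 2 applies with $m=2$ and $A=1$. By Theorem 4(i), the optimal radius is $\nu/\Omega$ for every condition number of $S$.

The same holds, with $m=4$, for $J=c_1\xi_1^4+c_2\xi_2^4$, $c_1,c_2>0$. For this cost and a static source, [12] obtains practical exponential stability under restrictions on $c_1,c_2,\Omega$. Estimate (12) with $\nu=\delta=0$ gives global exponential stability without such restrictions.

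## Conclusions

For a unicycle with a fixed turning rate, squared distance measurements and a memoryless law suffice to approach the tracking radius $\nu/\Omega$, which cannot be improved even with full knowledge of the target. The same radius is optimal for even costs satisfying (B1)–(B3).

We have not determined the exact set of achievable triples $(C,\beta,g)$, nor whether the factor $A$ is needed for asymmetric costs. The amplitudes in our proofs are large and have not been optimized, and the laws have not been tested experimentally.

## Appendix A. The main estimate

*Step 0. Preliminary constructions.* Fix $m\ge1$, $0<a\le b$ and $\eta\ge0$. Let $V(t,\xi)$ be continuously differentiable for $\xi\ne0$, with
$$V(t,\cdot)^m\text{ convex},\qquad a\|\xi\|\le V\le b\|\xi\|,\qquad\|\nabla V\|\le b,\qquad|\partial_tV|\le\eta V.\tag{14}$$
For $\xi\neq0$, $V(t,\xi')\le V(t,\xi)$ and $r\ge1$, the convexity of $V^m$ gives
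$$\nabla V(t,\xi)\cdot(\xi-\xi')\ge\frac{V(t,\xi)-V(t,\xi')}{m},\qquad V(t,r\xi)\ge r^{1/m}V(t,\xi).\tag{15}$$

Along a solution of (4), put
$$v(t)=V(t,\xi(t)),\qquad V_p(t)=\nabla V(t,\xi(t))\cdot e_\parallel(t),\qquad w(t)=\min_{r\in\mathbb R}V\big(t,re_\parallel(t)+q(t)e_\perp(t)\big).$$
Thus $w$ is the least value of $V$ on the heading line. Let $\xi_*$ be any point where it is attained, and write $\xi=\xi_*+se_\parallel$. Then
$$w\le v,\qquad a|q|\le a\|\xi_*\|\le w\le b|q|,\qquad|s|\le2v/a.\tag{16}$$

Given $M>1$, $\beta,\mu>0$, $\Gamma\ge0$ and $\varepsilon\in(0,1]$, define
$$c=\beta+\frac\mu2,\qquad H=c+\eta+b\Big(\frac{4\Omega M}a+\Gamma\Big),\qquad T=\frac{\varepsilon}{12H}.$$
Choose $0<L\le\mu T/4$ and then $0<h\le L/(12H)$ so that $cT/(2L)$ and $T/h$ are integers. Put
$$\tau=\frac{\mu h}{16H},\qquad K_0=\frac{120m}{aL}\Big(H+\frac{1+2\ln M}{\tau}\Big).$$
Since $\mu\le2H$, we have $L\le HT/2\le1/24$ and $\tau\le h/8$.

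Let $\chi:\mathbb R\to[0,1]$ be smooth and $h$-periodic, with $\chi=0$ on $[0,\tau]$, $\chi=1$ on $[2\tau,h-\tau]$ and $|\dot\chi|\le2/\tau$. Set
$$\theta(t)=\frac\pi L\big(ct-\chi(t)\ln M\big).\tag{17}$$
This function has the form (6) and is $T$-periodic modulo $2\pi$. Finally, for a constant $\alpha\in\mathbb R$ and integers $N$, let
$$z=\frac{\ln v+\alpha}{L}+\frac\theta\pi,\qquad Y=\frac{\ln w+\alpha+ct}{L},\qquad\ell_N(t)=e^{NL-\alpha-ct},$$
with $\ln0=-\infty$. Equivalently,
$$v=M^{\chi}e^{L(z-N)}\ell_N,\qquad w=e^{L(Y-N)}\ell_N.\tag{18}$$

**Proposition 1.** *Consider a solution of (4) on $[t_0,t_f]$ with a $\nu$-target. Let $E:[t_0,t_f]\to(0,\infty)$ be such that $\ln E$ is $\beta$-Lipschitz, $v(t_0)\le E(t_0)$ and $\nu\le\Gamma E(t)$. Assume that, at every time:*

*(U) if $v\ge E$ and $z-N\in[\frac18,\frac78]$ for an integer $N$, then $(-1)^Nu\ge K_0v/6$;*

*(D) if $w\ge E$ and $v\ge Mw$, then $\|\nabla V(t,\xi_*)\|\,(\Omega|s|-\nu)\ge(\beta+\eta+\mu)w$.*

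*Then $w\le(1+\varepsilon)E$ and $v\le(1+\varepsilon)ME$ on $[t_0,t_f]$.*

The proof occupies Steps 1–5. All time intervals are understood to be intersected with $[t_0,t_f]$.

*Step 1. Motion of the heading line.* The function $w$ is locally Lipschitz, because $V$ and $q$ are locally Lipschitz and the minimizers are locally bounded. Take a time $t$ at which $w>0$, $w$ is differentiable and (4) holds. Write $\xi_*=r_*e_\parallel+qe_\perp$, so that $s=p-r_*$. By minimality, $\nabla V(t,\xi_*)=Ge_\perp$ for a scalar $G$. The function
$$t'\mapsto V\big(t',r_*e_\parallel(t')+q(t')e_\perp(t')\big)-w(t')$$
is non-negative and vanishes at $t$, so its derivative there is zero. Therefore
$$\dot w=\partial_tV(t,\xi_*)+G(\dot q+\Omega r_*)=\partial_tV(t,\xi_*)-G(\Omega s+\dot\gamma\cdot e_\perp).\tag{19}$$
Whenever $w>0$, applying (15) at $\xi_*$ with $\xi'=0$ gives $Gq\ge w/m$. With (16), this yields
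$$\operatorname{sign}G=\operatorname{sign}q,\qquad a/m\le|G|\le b.\tag{20}$$
If $v>0$ and $v\ge e^{L/8}w$, then (15) gives $V_ps\ge(v-w)/m\ge Lv/(9m)$. In that case, by (16),
$$\operatorname{sign}V_p=\operatorname{sign}s,\qquad|V_p|\ge\frac{aL}{18m}.\tag{21}$$

*Step 2. Invariant sets.* Let $\sigma_N=(-1)^N$. We say that $(P_N)$ holds at a given time if
$$Y\le N+\tfrac12,\qquad z\le N+\tfrac32,\qquad\text{and}\quad\sigma_NV_p>0\ \text{ whenever }\ z>N+\tfrac34.$$
Property $(P_N)$ implies $(P_{N+1})$, whose last condition is then vacuous. By (18), it also implies $v\le2M\ell_N$.

Suppose that $(P_N)$ holds at $t'$, and that $Y\le N+\frac12$ and $\ell_N\ge E$ on $[t',t'']$. We claim that:

(a) $(P_N)$ holds on $[t',t'']$;

(b) once $z>N+\frac78$ in this interval, $z\ge N+\frac78$ holds up to $t''$.

When $z\ge N+\frac58$, (18) gives $v\ge E$ and $v\ge e^{L/8}w$, so (21) applies. Moreover,
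$$L\dot z=\frac{V_pu}{v}+\Delta,\qquad\Delta=\frac{\partial_tV-\nabla V\cdot\dot\gamma}{v}+c-\dot\chi\ln M,\qquad|\Delta|\le H+\frac{2\ln M}{\tau}.$$
Where (U) applies as well, $|V_pu|/v\ge aLK_0/(108m)>|\Delta|$. Using (U) for $N$ and $N+1$, we obtain
$$\operatorname{sign}\dot z=\begin{cases}\ \ \,\sigma_N\operatorname{sign}V_p,&z-N\in[\frac58,\frac78],\\[2pt]-\sigma_N\operatorname{sign}V_p,&z-N\in[\frac98,\frac{15}8].\end{cases}\tag{22}$$

Let $I$ be a connected component of $\{t\in[t',t'']:z>N+\frac34\}$. By (21), $V_p$ has constant sign on $I$. If $t'\in I$, then $\sigma_NV_p>0$ by assumption. Otherwise $z$ rises from the value $N+\frac34$ at the left end of $I$, and (22) again forces $\sigma_NV_p>0$. The second line of (22) now prevents $z$ from exceeding $N+\frac32$, which proves (a). The first line gives $\dot z>0$ for $z-N\in(\frac34,\frac78]$, which proves (b).

*Step 3. Direction of exit.* Suppose that $\ell_N\ge E$ on $[t',t'']$, that $(P_N)$ and $Y\le N$ hold at $t'$, and that $t''$ is the first time after $t'$ with $Y=N+\frac12$. We show that
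$$\sigma_Nq(t'')<0.\tag{23}$$

By Step 2, $(P_N)$ holds on $[t',t'']$. Where $Y\ge N$, we have $w\ge\ell_N\ge E$, hence $|s|\le4Mw/a$ and $\nu\le\Gamma w$. There, (19) gives
$$L|\dot Y|\le H.\tag{24}$$
Rising from $N+\frac14$ to $N+\frac12$ therefore takes at least the time $L/(4H)\ge3h$. Thus $[t''-3h,t'']\subset[t',t'']$, and $Y\ge N+\frac14$ on this interval. In particular, $q$ does not vanish there. Assume, contrary to (23), that $\sigma_Nq>0$ there.

The interval $[t''-3h,t''-h]$ contains an interval $I=[jh,jh+\tau]$ with $j\in\mathbb Z$. On $I$ we have $\chi=0$, so $z\ge Y\ge N+\frac14$. Suppose that $z\le N+\frac78$ throughout $I$, and put $\ell=\ell_N(jh+\tau)$. Then $\ell\le v\le e^{L+c\tau}\ell\le2\ell$ on $I$, so $|p|,|q|\le2\ell/a$. Also $\nu\le\Gamma\ell$. By (4) and (U),
$$\sigma_N\dot p\ge\Big(\frac{K_0}6-\frac{2\Omega}a-\Gamma\Big)\ell\ge\Big(\frac{K_0}6-\frac Ha\Big)\ell>\frac{4\ell}{a\tau}\quad\text{on }I.$$
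This is incompatible with $|p|\le2\ell/a$. Hence $z>N+\frac78$ somewhere in $I$. By Step 2, $z\ge N+\frac78$ and $\sigma_NV_p>0$ on $[t''-h,t'']$.

By (20) and (21), $Gs>0$ on $[t''-h,t'']$. At the times of this interval with $\chi=1$, (18) gives $v\ge Mw$. Then (19) and (D) imply
$$L\dot Y=\frac{\dot w}w+c\le\eta-\frac{|G|(\Omega|s|-\nu)}{w}+c\le-\frac\mu2.$$
The remaining times have measure at most $3\tau$, and (24) holds there. Consequently,
$$L\big(Y(t'')-Y(t''-h)\big)\le3\tau H-(h-3\tau)\frac\mu2\le6\tau H-\frac{\mu h}2=-\frac{\mu h}8<0.$$
This contradicts the choice of $t''$ and proves (23).

*Step 4. Estimate over one period.* Suppose that $(P_N)$ holds at $t_*$ and that $\ell_N\ge E$ on $[t_*,t_*+T]$. We show that $(P_{N+2})$ holds on this interval.

By Step 2, it suffices to prove $Y\le N+\frac52$ there. Otherwise, let $t'<t''$ be the first times at which $Y=N+\frac32$ and $Y=N+\frac52$, respectively. Apply Step 3 with the index $N+1$ on $[t_*,t']$ and with the index $N+2$ on $[t_*,t'']$. It shows that $q(t')$ and $q(t'')$ have opposite signs, so $q$ vanishes between these times.

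On the other hand, $|q(t'')|\ge\ell_{N+2}(t'')/b$ by (16). Since $(P_{N+2})$ holds on $[t_*,t'']$, we have there
$$|\dot q|\le\frac{\Omega v}a+\nu\le\Big(\frac{2\Omega M}a+\Gamma\Big)\ell_{N+2}(t)\le\frac Hbe^{cT}\ell_{N+2}(t'').$$
It follows that $1\le HTe^{cT}\le e^{1/12}/12$, which is false.

*Step 5. Decay rate.* Let $t_i=t_0+iT$, and let $N_i$ be the least integer with $\ell_{N_i}(t_i)\ge e^{2HT}E(t_i)$, that is,
$$N_i=\Big\lceil\frac{\ln E(t_i)+2HT+\alpha+ct_i}{L}\Big\rceil.$$
From $i$ to $i+1$, the fraction increases by at least $(c-\beta)T/L\ge2$. Hence $N_{i+1}\ge N_i+2$. Since $c+\beta\le2H$, we also have $\ell_{N_i}\ge E$ on $[t_i,t_{i+1}]$.

At $t_0$ we have $w\le v\le\ell_{N_0}$, so $z,Y\le N_0$ and $(P_{N_0})$ holds. By Step 4 and induction, $(P_{N_i})$ holds at $t_i$ and $(P_{N_i+2})$ holds on $[t_i,t_{i+1}]$ for every $i$. On this interval, (18) gives
$$\max\{w,v/M\}\le e^{3L/2}\ell_{N_i+2}(t)\le e^{9L/2+2HT}E(t_i)\le e^{6HT}E(t)=e^{\varepsilon/2}E(t).$$
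As $e^{\varepsilon/2}\le1+\varepsilon$, Proposition 1 is proved. $\blacksquare$

## Appendix B. Proofs of Theorems 1–3

We first check (U) for the control (7). Take $V=J^{1/m}$, $\alpha=0$, $K=K_0$, $k=\pi/(mL)$, and $\theta$ from (17). Suppose that
$$E\ge E_\delta:=(32\delta/L)^{1/m}.$$
If $v\ge E$, then $|\zeta|\le LJ/32$, so $|\ln(y/J)|\le L/16$. The argument of the sine in (7) then differs from $\pi z$ by at most $\pi/16$. For $z-N\in[\frac18,\frac78]$, we get
$$(-1)^Nu\ge K_0\,e^{-L/16}\sin(\pi/16)\,v\ge K_0v/6,$$
which is (U).

The parameters below do not depend on $\delta$. In Theorems 1 and 2 we may therefore assume $\delta>0$ and obtain the case $\delta=0$ as a limit.

**Proof of Theorem 1.** By (9), there are $\varepsilon\in(0,1]$ and $\mu>0$ such that $M=C/(1+\varepsilon)>1$ and
$$\beta+\mu+C/g\le\Omega\sqrt{M^2-1}.$$
The function $V=\sqrt\kappa\|\xi\|$ satisfies (14) with $m=2$, $a=b=\sqrt\kappa$ and $\eta=0$. Put
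$$\Gamma=\frac{C}{g\sqrt\kappa},\qquad E(t)=\max\Big\{v(t_0)e^{-\beta(t-t_0)},\ \frac\nu\Gamma,\ E_\delta\Big\}.$$
Here $w=\sqrt\kappa|q|$ and $s=p$. If $w\ge E$ and $v\ge Mw$, then $|p|\ge\sqrt{M^2-1}\,|q|$ and $\sqrt\kappa\,\nu\le Cw/g$. Hence
$$\sqrt\kappa\,(\Omega|s|-\nu)\ge\big(\Omega\sqrt{M^2-1}-C/g\big)w\ge(\beta+\mu)w,$$
which is (D). Proposition 1 gives $v\le CE$. This is (10) with $C_1=C\sqrt{32/(\kappa L)}$. $\blacksquare$

**Proof of Theorem 2.** Convexity and (B2) give $\|\nabla J(t,\xi)\|\,\|\xi\|\le\kappa_2(2\|\xi\|)^m$. Hence $V=J^{1/m}$ satisfies (14) with
$$a=\kappa_1^{1/m},\qquad b=2^m\kappa_2\kappa_1^{1/m-1}/m,\qquad\eta=\kappa_3/m.$$
Let $B=b/a$. Increasing $\beta$ only strengthens the claim, so assume $\beta\ge\eta+B\Omega$. Choose $\varepsilon_1\in(0,1]$ with $(1+\varepsilon_1)^{2m+2}\le1+\varepsilon$, and then $M>B$ with
$$\frac{M+B}{M-B}\le1+\varepsilon_1,\qquad\varepsilon_1\Omega(M-B)\ge2mB(2\beta+\eta).$$
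We use Proposition 1 with $\varepsilon_1$ in place of $\varepsilon$, $\mu=\beta$ and $\Gamma=\Omega M/a$. Put
$$R=\frac{(1+\varepsilon_1)\nu}{\Omega},\qquad W(t)=\max_\pm V(t,\pm Re_\parallel(t)),\qquad E(t)=\max\Big\{v(t_0)e^{-\beta(t-t_0)},\ \frac{W(t)}{M-B},\ E_\delta\Big\}.$$
If $\nu=0$, then $W=0$. Otherwise (14) shows that $\ln W$ is $(\eta+B\Omega)$-Lipschitz. In both cases $\ln E$ is $\beta$-Lipschitz. Also $\nu\le\Omega W/a\le\Gamma E$.

To check (D), let $w\ge E$ and $v\ge Mw$. Then
$$V(t,se_\parallel)\ge v-b\|\xi_*\|\ge(M-B)w\ge W.$$
By (15), $V$ is strictly increasing along rays, so $|s|\ge R$. By (14), $|s|\ge(M-B)w/b$. With (20), these bounds give
$$|G|(\Omega|s|-\nu)\ge\frac am\cdot\frac{\varepsilon_1}{2}\,\Omega|s|\ge\frac{\varepsilon_1\Omega(M-B)}{2mB}\,w\ge(2\beta+\eta)w.$$
Proposition 1 now yields $w\le(1+\varepsilon_1)E$ and $v\le(1+\varepsilon_1)ME$.

At a time when $E$ equals its first or third entry, (11) and (12) follow from $v\le2ME$ and (14), with a suitable $C$. Suppose instead that $E=W/(M-B)$, and put $R'=(1+\varepsilon_1)^{2m}R$. By (14)–(16),
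$$\max\{v,V(t,se_\parallel)\}\le v+Bw\le(1+\varepsilon_1)^2W\le\max_\pm V(t,\pm R'e_\parallel).$$
Since $R'\le(1+\varepsilon)\nu/\Omega$, the bound on $v$ proves (11).

By the definition of $A$, the right-hand side is at most $V(t,\sigma AR'e_\parallel)$ for both $\sigma=\pm1$. Hence $|s|\le AR'$. Finally,
$$\|\xi_*\|\le\frac wa\le\frac{2BR}{M-B}\le\varepsilon_1R.$$
Thus $\|\xi\|\le AR'+\varepsilon_1R\le(1+\varepsilon_1)^{2m+2}A\nu/\Omega$, which proves (12). $\blacksquare$

**Proof of Theorem 3.** Choose $\Lambda$ with $\kappa_2\nu^2/\Omega^2<\Lambda<\lambda$, and put $\varepsilon=\min\{1,(\lambda-\Lambda)/2\}$. Let $\Psi$ be a $C^2$ function on $(0,\infty)$ with $\Psi'>0$, such that $\Psi(r)=e^r$ on $[\varepsilon,\rho+\lambda]$ and $\Psi$ equals positive constant multiples of $\sqrt r$ near $0$ and near $\infty$. Set $\Psi(0)=0$.

The ratio $\Psi\Psi''/\Psi'^2$ is bounded, so $\Psi^m$ is convex and increasing for some $m\ge2$. Moreover, $\Psi(r)/\sqrt r$ is bounded away from zero and $\sqrt r\,\Psi'(r)$ is bounded. Since $\|\nabla J(\xi)\|\le2\kappa_2\|\xi\|$, the function $V=\Psi\circ J$ satisfies (14) with $\eta=0$ and with $a,b$ depending only on $\Psi,\kappa_1,\kappa_2$. Take
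$$M=e^\Lambda,\qquad\Gamma=\nu,\qquad\beta=\mu=\tfrac12\sqrt{\kappa_1\varepsilon}\,\big(\Omega\sqrt{\Lambda/\kappa_2}-\nu\big),\qquad E(t)=\exp\max\{\rho-\beta(t-t_0),\varepsilon\}.$$
Then $v(t_0)\le E(t_0)$ and $\nu\le\Gamma E$. In (8), use $k=\pi/L$, $K=K_0e^{\rho+\lambda}$ and $\theta$ from (17). In the analysis, set $\alpha=J^*$. The control does not depend on $\alpha$.

Consider an interval $[t_0,t_f]$ on which $J(\xi(t))\le\rho+\lambda$. If $v\ge E$, then $\ln v=J(\xi)$ and $u=K\sin\pi z$, so (U) holds. If $w\ge E$ and $v\ge Mw$, then $\ln w=J(\xi_*)\ge\varepsilon$. Since $\nabla J(\xi_*)\cdot e_\parallel=0$, we have
$$\Lambda\le J(\xi)-J(\xi_*)\le\kappa_2s^2.$$
By convexity,
$$\|\nabla V(\xi_*)\|=w\|\nabla J(\xi_*)\|\ge w\,\frac{J(\xi_*)}{\|\xi_*\|}\ge w\sqrt{\kappa_1\varepsilon}.$$
These two inequalities give (D). By Proposition 1,
$$J(\xi(t))\le\varepsilon+\Lambda+\max\{\rho-\beta(t-t_0),\varepsilon\}<\rho+\lambda\quad\text{on }[t_0,t_f].$$
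The level $\rho+\lambda$ is therefore never reached, and the estimate holds for all $t\ge t_0$. For $t\ge t_0+\rho/\beta$, it gives $J(\xi(t))\le\Lambda+2\varepsilon\le\lambda$. $\blacksquare$
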